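\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathsf{1}}

\begin{document}

\title{Optimal quantile approximation from\\ embarrassingly parallel moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributed data set is easily reduced to $d$ sample moments. Chakravorty, Cleveland and Wolfe showed that trigonometric moments recover sample quantiles in an iterated limit. We determine how accurate such a recovery can be. For a sample of size $n$ from a positive, continuously differentiable density on $(0,1)$, and for any $d\to\infty$ with $d=o(n/\log n)$, the conditional law of a sample quantile given the moments is asymptotically normal in total variation, with an explicit variance of order $1/(nd)$. This bounds the accuracy of every function of the moments. An explicit approximant attains the bound once its bias is negligible, whereas the error variance of the original approximant is more than twice as large. Over densities of H\"older smoothness $s>1/2$, the minimax approximation error has exact order $d^{-s-1}+(nd)^{-1/2}$. The conditional limit theorem and the minimax rate also hold for ordinary power sums.
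\end{abstract}

\noindent{\it Keywords:} Conditional limit theorems, distributed estimation, moment sketches, sample quantiles, Stein's method

\medskip
\noindent{\it AMS subject classifications:} 62G30, 62G20, 60F05, 68W15

\section{Introduction}

When data are spread over many machines, the cheapest statistics to compute are sums. They take one pass, and their values do not depend on how the data were divided. A sample quantile is not a sum, and so it is natural to ask how well it can be approximated by a function of a moderate number of sums.

Chakravorty, Cleveland and Wolfe \cite{CCW} built a general framework on this idea. For quantiles, they truncate the Fourier series of the check loss after $J$ terms, and obtain an approximant $\hat q_J$ that depends on the data through $d=2J$ trigonometric moments. Their Theorem 4.3 states that $\hat q_J$ and the sample quantile have the same limit when first the sample size $n$ and then $J$ tend to infinity. It assumes uniform convergence of the Fourier series of the density, a condition that excludes the uniform distribution. It gives no rate, and it leaves open whether the same moments could be put to better use.

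The closest related method is the moments sketch of Gan et al.\ \cite{Gan}, which recovers quantiles from power sums by maximum entropy. Its guarantee is an error of order $1/d$, averaged over quantiles. This comes from the Wasserstein bound of Kong and Valiant \cite{KV}, which is sharp for worst-case data; see Musco et al.\ \cite{Musco} for refinements with noisy moments. Worst-case bounds do not identify the error for a random sample. For random samples there is a classical theory of kernel-smoothed quantiles \cite{Nad,CH,Ral}, but it concerns particular smoothers and places no limit on what a nonlinear function of exact moments can achieve. Such a limit calls for the conditional law of the quantile given the moments. Conditional central limit theorems go back to Steck \cite{Steck} and Holst \cite{Holst}, with recent contributions in \cite{DT,CV}. These works condition on a fixed number of statistics.

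We find this conditional law when the number of moments may be almost as large as the sample. It is asymptotically normal with variance
\[
\frac{1}{\pi f(q)\,\omega(q)\,nd},
\]
where $f$ is the density, $q$ is the population quantile, and $\omega$ is an explicit function. We give an approximant that attains this variance, show that $\hat q_J$ misses it by a factor $\omega(q)>2$, and derive the minimax rate over H\"older classes. To our knowledge these are the first sharp lower bounds for recovering the quantiles of a random sample from a growing number of its exact moments.

Several of our tools are borrowed. The approximant is a damped Chebyshev series, as in the kernel polynomial method \cite{KPM}, and it is analysed by the usual linearization for smoothed quantiles. The lower bounds combine Stein's method with integration by parts, as in \cite{Chat,NP}. Perturbations that preserve the conditioning variable are discussed in \cite{DT}, and the use of a varying weight to remove endpoint effects comes from the theory of weighted polynomials \cite{ST}. The main new step is to construct a perturbation of the sample that moves the quantile, preserves all $d$ moments exactly, and has asymptotically the smallest possible divergence.

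Section \ref{sec:stat} introduces the moment statistics and the two approximants. Section \ref{sec:main} states the conditional limit theorem and the minimax rate, and section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Moment statistics and parallel approximants}\label{sec:stat}

Let $X=(x_1,\dots,x_n)$ be an i.i.d.\ sample from a law $P$ on $[0,1]$ with distribution function $F$. Write $P_n$ and $F_n$ for their empirical versions, and $Pg=\int g\,dP$. Fix $p\in(0,1)$ and put $q=F^{-1}(p)$. Our target is the sample quantile $\hat q=x_{(k)}$, where $k=\lceil np\rceil$.

\subsection{Definitions and examples}

\begin{definition}
Let $y(x)$ be either $\sin(x-\frac12)$ or $x-\frac12$. For even $d=2J$, let $V_d$ be the space of functions $A(y)+y'B(y)$, where $A$ is an odd and $B$ an even polynomial of degree less than $d$. The moment statistic $\T=\T(X)\in\R^d$ lists the sums $\sum_i\tau(x_i)$ as $\tau$ runs over a basis of $V_d$. A decoder is any measurable real function of $\T$; it may depend on $n$, $d$ and $p$.
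\end{definition}

In the terminology of \cite{CCW}, $\T$ is a sum of transformations and every decoder is weakly embarrassingly parallel. We attach to $y$ the increasing map $t\colon[0,1]\to[0,\pi]$ and its derivative,
\[
t(x)=\arccos\{y(x)/y(0)\},\qquad \omega(x)=t'(x).
\]

\begin{example}[Trigonometric moments]
If $y=\sin(x-\frac12)$, then $V_d$ is spanned by $\cos((2j-1)x)$ and $\sin((2j-1)x)$ for $1\le j\le J$. Thus $\T$ is the statistic computed in \cite[Section 5.2.1]{CCW}, and
\[
\omega(x)=\frac{\cos(x-\frac12)}{\sqrt{\sin x\,\sin(1-x)}}\ \ge\ \frac1{\sin\frac12}\ >\ 2.08 .
\]
\end{example}

\begin{example}[Power sums]
If $y=x-\frac12$, then $V_d$ consists of the polynomials of degree less than $d$, and $\omega(x)=\{x(1-x)\}^{-1/2}\ge2$.
\end{example}

In both examples $V_d$ is closed under differentiation.

\subsection{Two approximants}

The Fourier approximant of \cite{CCW} is any minimizer $\hat q_J$ over $\theta\in[0,1]$ of $P_n\rho_J(\cdot-\theta)$, where
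\[
\rho_J(z)=\frac\pi4-\frac2\pi\sum_{j=1}^J\frac{\cos((2j-1)z)}{(2j-1)^2}+\Big(p-\frac12\Big)z .
\]
An interior minimizer solves $P_nK_\theta=p$ for the \emph{Fourier kernel}
\begin{equation}\label{eq:KF}
K_\theta(x)=\frac12-\frac2\pi\sum_{j=1}^J\frac{\sin((2j-1)(x-\theta))}{2j-1}.
\end{equation}
We first note that the convergence in \cite[Theorem 4.3]{CCW} needs neither a density nor any order of limits.

\begin{proposition}\label{prop:cons}
If $P$ has a unique $p$th quantile $q$, then almost surely $\hat q_J\to q$ and $\hat q\to q$ as $\min(n,J)\to\infty$.
\end{proposition}
\begin{proof}See Appendix \ref{app:cons}.\end{proof}

Our approximant expands the indicator of $[0,\theta]$ in the functions $\cos(jt(x))$, which are Chebyshev polynomials in $y/y(0)$. Let $d$ be large and put $N=d-2\lceil\sqrt d\rceil$. For power sums let $\tau_j=\cos(jt)$. For trigonometric moments let $\tau_j=\cos(jt)$ when $j$ is odd and $\tau_j=y'S(y)\cos(jt)$ when $j$ is even, where $S(y)$ is the sum of the first $\lceil\sqrt d\rceil$ terms of the binomial series of $(1-y^2)^{-1/2}=1/y'$. Since $|y|\le\frac12$, in both cases
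\begin{equation}\label{eq:tau}
\tau_j\in V_d,\qquad |\tau_j-\cos(jt)|\le2\cdot4^{-\sqrt d}\qquad(1\le j\le N).
\end{equation}
Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\epsilon\in(0,\frac12]$ define the taper $\lambda(\nu)=\chi((1-|\nu|)/\epsilon)$.

\begin{definition}
The Chebyshev approximant $\tilde q$ is the smallest solution $\theta\in[0,1]$ of $P_nK_\theta=p$ for the Chebyshev kernel
\begin{equation}\label{eq:KC}
K_\theta(x)=\frac{t(\theta)}\pi+\frac2\pi\sum_{j=1}^N\lambda(j/N)\,\frac{\sin(jt(\theta))}{j}\,\tau_j(x).
\end{equation}
\end{definition}

A solution exists because $K_0=0$ and $K_1=1$. By \eqref{eq:tau}, $\tilde q$ is a decoder, and one map-reduce step yields it for all $p$ at once.

\section{Optimal sample quantile determination}\label{sec:main}

\subsection{The sample quantile given the moments}

We make the following assumptions. The first places no restriction on the behaviour of the density at $0$ or $1$.

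\begin{assumption}\label{as:f}
$P$ has a density $f$ that is positive and continuously differentiable on $(0,1)$.
\end{assumption}

\begin{assumption}\label{as:d}
As $n\to\infty$, $d=d_n\to\infty$ and $d\log n/n\to0$.
\end{assumption}

For $s>0$, let $r$ be the largest integer less than $s$. The $s$-H\"older norm of $f$ is the maximum of the supremum norms of $f,\dots,f^{(r)}$ and the H\"older constant of $f^{(r)}$ with exponent $s-r$. Let $\Phi$ be the standard normal distribution function, and set
\[
\sigma^2=\frac1{\pi f(q)\,\omega(q)\,nd}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:d} hold, with either choice of $y$.

\noindent(A) There are decoders $m(\T)$, depending on $f$, such that
\begin{equation}\label{eq:tv}
\E\,d_{\rm TV}\Big(\mathcal L\Big(\frac{\hat q-m(\T)}\sigma\,\Big|\,\T\Big),\ {\rm Normal}(0,1)\Big)\longrightarrow0 .
\end{equation}
(B) Suppose that $f$ is locally $s$-H\"older on $(0,1)$ for some $s\ge1$, which is automatic for $s=1$. If $\epsilon\to0$ and $\epsilon^{2s+4}d^{2s+1}/n\to\infty$, then \eqref{eq:tv} holds with $m(\T)=\tilde q$. In particular, $(\tilde q-\hat q)/\sigma$ is asymptotically standard normal.

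\noindent(C) For every sequence of decoders $\mathsf D(\T)$, even one depending on $f$, and every $z>0$,
\[
\limsup_{n\to\infty}\ \Pr\big(|\mathsf D(\T)-\hat q|\le z\sigma\big)\le2\Phi(z)-1 .
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Thus $\tilde q$, with a suitable taper, attains the bound in (C) whenever $d/n^{1/(2s+1)}\to\infty$. If $f$ is infinitely differentiable on $(0,1)$, then $\epsilon=1/\log d$ works as soon as $d$ exceeds some positive power of $n$.

The upper limit on $d$ in Assumption \ref{as:d} is sharp up to the logarithm, because $\T$ determines the ordered sample when $d>n$. Indeed, if two samples have the same $\T$, the difference of their empirical distribution functions is orthogonal to $\{\tau':\tau\in V_d\}$. This is a Chebyshev system of dimension at least $n$, while the difference has fewer than $n$ sign changes, so the difference vanishes.

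The Fourier approximant has the optimal order of error but a larger constant.

\begin{proposition}\label{prop:fourier}
Let Assumptions \ref{as:f} and \ref{as:d} hold, with $y=\sin(x-\frac12)$. If $f\in C^2[0,1]$ and $d^3/n\to\infty$, then $(\hat q_J-\hat q)/\sigma$ converges in law to a centred normal variable with variance $\omega(q)$.
\end{proposition}
\begin{proof}See Appendix \ref{app:lin}.\end{proof}

\begin{example}[Fourier vs.\ Chebyshev approximant]
Theorem \ref{thm:main}(B) and Proposition \ref{prop:fourier} both cover the ${\rm Uniform}(0,1)$ and ${\rm Beta}(19,19)$ laws considered in \cite{CCW}. With the same moments, passing from $\hat q_J$ to $\tilde q$ divides the asymptotic variance of the approximation error by $\omega(q)$. This factor is about $2.09$ at $q=0.5$, $3.29$ at $q=0.1$, and $9.65$ at $q=0.01$.
\end{example}

\subsection{The number of moments required}

When $f$ is unknown and $d$ is small, a bias is unavoidable. Let $\mathcal F(s,L)$ be the class of densities on $[0,1]$ with $f\ge1/L$ and $s$-H\"older norm at most $L$.

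\begin{theorem}\label{thm:minimax}
Let $s>\frac12$ and $L>1$, and let Assumption \ref{as:d} hold. For either choice of $y$ and all large $n$,
\[
\inf_{\mathsf D}\ \sup_{f\in\mathcal F(s,L)}\E\,|\mathsf D(\T)-\hat q|\ \asymp\ d^{-s-1}+(nd)^{-1/2},
\]
where the infimum is over all decoders and the constants depend only on $p$, $s$ and $L$. The approximant $\tilde q$ with $\epsilon=\frac12$ attains this rate for all $s$ and $L$ simultaneously.
\end{theorem}
\begin{proof}See Appendix \ref{app:minimax}.\end{proof}

In particular, the expected approximation error can be made $o(n^{-1/2})$ uniformly over the class, and hence negligible beside the sampling error, if and only if $d/n^{1/(2s+2)}\to\infty$. A worst-case bound of order $1/d$ gives this accuracy only when $d/\sqrt n\to\infty$.

\section{Discussion}\label{sec:disc}

We have identified the information that $d$ moments retain about a sample quantile, together with an approximant that extracts it. The results assume exact arithmetic. Converting raw moments to the sums $\sum_i\tau_j(x_i)$ is numerically delicate, so an implementation should accumulate these sums of bounded terms directly.

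The lower bounds apply to all decoders, but they are specific to the moment statistics. Some such restriction is necessary: the single sum $\sum_i(n+1)^{\lfloor Bx_i\rfloor}$ encodes a histogram with any number $B$ of bins. We have not treated the extremes and logarithmic moments that the sketch of \cite{Gan} also stores. Whether Theorem \ref{thm:main} extends to all $d=o(n)$ remains open.

\appendix

\section{Proof of Proposition \ref{prop:cons}}\label{app:cons}

Let $\rho(z)=|z|/2+(p-\frac12)z$ and $G(\theta)=P\rho(\cdot-\theta)$. The function $G$ is continuous and has the unique minimizer $q$. As in \cite[Lemma E.5]{CCW}, on $[-1,1]$ we have $|\rho_J-\rho|\le\frac2\pi\sum_{j>J}(2j-1)^{-2}\le1/(2\pi J)$. Since $\rho$ is $1$-Lipschitz, $|(P_n-P)\rho(\cdot-\theta)|\le\|F_n-F\|_\infty$. Hence
\[
G(\hat q_J)-G(q)\le1/(\pi J)+2\|F_n-F\|_\infty .
\]
The same bound holds for $\hat q$, which minimizes $P_n\rho(\cdot-\theta)$. The Glivenko--Cantelli theorem and compactness finish the proof. \qed

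\section{Linearization and proof of Proposition \ref{prop:fourier}}\label{app:lin}

From now on Assumption \ref{as:d} holds, $n$ is large, and $c,C$ denote positive constants independent of $n$. An event is \emph{negligible} if its probability is $O(n^{-A})$ for every $A$. Put $\gamma=(d\log n/n)^{1/8}\to0$, and let $i_*$ be the almost surely unique index with $x_{i_*}=\hat q$.

In this appendix $f$ is positive and continuous on $(0,1)$, and $\Theta\subset(0,1)$ is a compact interval with $q$ in its interior. For either kernel \eqref{eq:KF} or \eqref{eq:KC}, write
\[
e_\theta=K_\theta-\one_{[0,\theta]},\qquad b(\theta)=Pe_\theta,\qquad e_*(z)=\frac1\pi\int_1^\infty\frac{\sin(\nu z)}\nu\,d\nu .
\]
Parseval's identity gives $\|e_*\|_2^2=1/\pi$. Let $\Lambda=d$ for the Fourier kernel and $\Lambda=d\,\omega(q)$ for the Chebyshev kernel.

\begin{lemma}\label{lem:kernel}
(A) Uniformly in $\epsilon$ and $x\in[0,1]$, we have $|e_\theta(x)|\le C/(1+d|x-\theta|)$ for $\theta\in[0,1]$. For $\theta\in\Theta$ we also have $|\partial_\theta K_\theta(x)|\le Cd/(1+d|x-\theta|)$ and $|\partial_\theta^2K_\theta(x)|\le Cd^2$.

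\noindent(B) If $\theta_n\to q$ and $\epsilon\to0$, then $e_{\theta_n}(\theta_n+z/\Lambda)\to e_*(z)$ for each $z\ne0$.

\noindent(C) For the Chebyshev kernel, if $f$ is $s$-H\"older near $\Theta$, then $|b|+|b'|/d\le C\epsilon^{-s-2}d^{-s-1}$ on $\Theta$.
\end{lemma}

\begin{proof}
By \eqref{eq:tau} we may replace $\tau_j$ by $\cos(jt)$; this changes every quantity in the lemma by $O(d^24^{-\sqrt d})$. Let $R_M(z)=\sum_{j>M}\sin(jz)/j$. We use the standard bounds
\[
|R_M(z)|+\frac1M\Big|\frac12+\sum_{j=1}^M\cos(jz)\Big|\le\frac C{1+M\operatorname{dist}(z,2\pi\mathbb Z)}.
\]
Since $R_0(z)=(\pi-z)/2$ on $(0,2\pi)$, a Riemann sum shows that $R_M(z_M/M)\to\pi e_*(z)$ whenever $z_M\to z\ne0$.

Let $x\ne\theta$. For the Fourier kernel, $\pi e_\theta(x)=2R_d(x-\theta)-R_J(2(x-\theta))$. For the Chebyshev kernel, Abel summation shows that $\pi e_\theta(x)$ is a convex combination of
\[
R_M(t(x)-t(\theta))-R_M(t(x)+t(\theta)),\qquad (1-\epsilon)N-1\le M\le N .
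\]
Both arguments are at distance at least $|t(x)-t(\theta)|\ge2|x-\theta|$ from $2\pi\mathbb Z$. This proves (B) and the first bound in (A). Differentiating the corresponding partial sums gives the other two.

For (C), let $H=F\circ t^{-1}$ on $[0,\pi]$, extended to an odd function with $H(\alpha+2\pi)=H(\alpha)+2$. The periodic function $H(\alpha)-\alpha/\pi$ has sine coefficients $2P\cos(jt)/(\pi j)$. Therefore
\[
PK_\theta=\int\check\lambda(z)H(t(\theta)-z/N)\,dz,\qquad \check\lambda(z)=\frac1{2\pi}\int\lambda(\nu)e^{i\nu z}\,d\nu,
\]
and the derivative in $\theta$ is the same integral with $\omega(\theta)N\check\lambda'$ in place of $\check\lambda$. Convolution with $\check\lambda$ reproduces polynomials, because $\lambda=1$ near $0$. Integration by parts gives $|\check\lambda(z)|+|\check\lambda'(z)|\le C_j(1+\epsilon|z|)^{-j}$ for every $j$. For all real $z$, $H(t(\theta)+z)$ differs from its Taylor polynomial of degree $r+1$ at $t(\theta)$ by at most $C|z|^{s+1}$. Inserting this bound in the two integrals proves (C).
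\end{proof}

By (A), $\sup_\Theta Pe_\theta^2\le C/d$, and points outside a fixed neighbourhood of $\Theta$ contribute only $O(d^{-2})$. Thus the behaviour of $f$ near $0$ and $1$ does not affect the dominated convergence arguments below.

For a bounded measurable family $g=(g_\theta)$, define
\[
\Delta(g)=\sum_{i\ne i_*}g_{\hat q}(x_i)-n\,(Pg_\theta)|_{\theta=\hat q}.
\]

\begin{lemma}\label{lem:cond}
For every Borel set $\Theta'\subset\Theta$, we have $\E[\Delta(g)^2;\hat q\in\Theta']\le Cn\sup_{\theta\in\Theta'}Pg_\theta^2$, with $C$ independent of $g$.
\end{lemma}

\begin{proof}
Given $\hat q=\theta$, the other observations form two independent i.i.d.\ samples, of sizes $k-1$ and $n-k$, from $P$ conditioned on $[0,\theta)$ and on $(\theta,1]$. Both $(k-1)/F(\theta)$ and $(n-k)/(1-F(\theta))$ equal $n+O(1+n|F(\theta)-p|)$. So the conditional variance of $\Delta(g)$ is at most $CnPg_\theta^2$, and
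\begin{equation}\label{eq:mean}
|\E[\Delta(g)\mid\hat q=\theta]|\le C(1+n|F(\theta)-p|)\,P|g_\theta| .
\end{equation}
Finally, $F(\hat q)$ is a uniform order statistic, so $\E(F(\hat q)-p)^2\le C/n$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $b_0$ be either $b$ or $0$, and put $G_n(\theta)=P_nK_\theta-b(\theta)+b_0(\theta)$. Suppose that $\sup_\Theta|b_0'|\to0$. Outside a negligible event, $\hat q\in\Theta$ and every solution $\bar q\in[0,1]$ of $G_n(\bar q)=p$ satisfies
\[
\hat q-\bar q=\frac{\Delta(e)/n+b_0(\hat q)+O(1/n)}{f(q)+o(1)},
\]
with deterministic bounds on the $O$ and $o$ terms.
\end{lemma}

\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\|F_n-F\|_\infty\le n^{-1/4}$ outside a negligible event. We have $G_n=F_n+(P_n-P)e_\theta+b_0$. The function $e_\theta$ is bounded, and is $O(d^{-1/2})$ where $|x-\theta|>d^{-1/2}$. Hence $\|G_n-F\|_\infty=o(1)$, and both $\hat q$ and $\bar q$ are $q+o(1)$.

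On $\Theta$ we have $G_n'=f+(P_n-P)\partial_\theta K_\theta+b_0'$. By Lemma \ref{lem:kernel}(A), $\partial_\theta K_\theta$ has supremum and variance $O(d)$. Bernstein's inequality shows that the middle term exceeds $\gamma$ in modulus with probability at most $2\exp(-cn\gamma^2/d)=2n^{-c/\gamma^6}$. A grid of mesh $n^{-3}$ and the bound on $\partial_\theta^2K_\theta$ then give $\sup_\Theta|G_n'-f|=o(1)$ outside a negligible event. Since $G_n(\hat q)-p=\Delta(e)/n+b_0(\hat q)+O(1/n)$, the mean value theorem gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fourier}]
Integrating each Fourier coefficient by parts twice gives
\[
b(\theta)=-\frac2\pi\sum_{j>d,\ j\ {\rm odd}}\Big\{j^{-2}\big[f(x)\cos(j(x-\theta))\big]_{x=0}^{x=1}+r_j(\theta)\Big\},
\]
where $r_j=O(j^{-3})$ and $r_j'=O(j^{-2})$. By Abel summation, $b=O(d^{-2})=o((nd)^{-1/2})$ and $b'=O(d^{-1})$ on $\Theta$. By Proposition \ref{prop:cons}, $\hat q_J$ is interior with probability tending to one, so Lemma \ref{lem:lin} applies to it with $b_0=b$.

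Condition on $\hat q=\theta_n$, for any sequence $\theta_n=q+O(n^{-1/2})$. Then $\Delta(e)$ is, up to a constant, a sum of independent uniformly bounded variables. We have $P|e_{\theta_n}|=O(\log d/d)$, and Lemma \ref{lem:kernel} gives $d\,Pe_{\theta_n}^2\to f(q)/\pi$. Thus the conditional variance is asymptotic to $nf(q)/(\pi d)\to\infty$, and by \eqref{eq:mean} the conditional mean is $o(\sqrt{n/d})$. Lindeberg's theorem and the tightness of $\sqrt n(\hat q-q)$ show that $\{\pi f(q)nd\}^{1/2}(\hat q_J-\hat q)$ is asymptotically standard normal, as claimed.
\end{proof}

\section{Perturbations that preserve the moments}\label{app:fields}

Here $\Lambda=d\,\omega(q)$, and $\|\cdot\|_1$, $\|\cdot\|_2$ refer to Lebesgue measure on $\R$. We first multiply $V_d$ by a weight that removes its rapid oscillation near the endpoints and barely increases its frequencies near $q$.

\begin{lemma}\label{lem:weight}
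Let $\Omega>1$. There are an interval $I=[a,1-a]\subset(0,1)$ with $q$ in its interior, and functions $w=w_d$ vanishing outside $I$, such that the following hold with $W=wV_d$, for each fixed $j\ge0$ and all large $d$.

\noindent(A) $w\in C^j(\R)$, $|w|\le1$, $|w^{(j)}|\le Cd^j$, $|1-w(x)|\le Cd(x-q)^2$ and $|w'(x)|\le Cd|x-q|$.

\noindent(B) For $\psi\in W$, $\|\psi^{(j)}\|_2\le Cd^j\|\psi\|_2$ and $\|\psi^{(j)}\|_\infty\le Cd^{j+1/2}\|\psi\|_2$.

\noindent(C) If $\theta_d\to q$, $\psi_d\in W$ and $\|\psi_d\|_2\le1$, then every weak limit point in $L^2(\R)$ of the functions $z\mapsto\Lambda^{-1/2}\psi_d(\theta_d+z/\Lambda)$ has Fourier transform supported in $[-\Omega,\Omega]$.
\end{lemma}

\begin{proof}
Let $t_a(x)=\arccos\{y(x)/y(a)\}$ on $I$, with $a$ so small that $t_a'(q)<\Omega\,\omega(q)$. Let $\zeta(x)$ be $\sin^2(x-q)$ for trigonometric moments and $(x-q)^2$ for power sums. Then $V_d+\zeta V_d\subset V_{d+2}$. Let $\zeta_1\le\zeta_2$ be the values of $\zeta$ at the two ends of $I$, fix an integer $l\ge\zeta_2/\zeta_1$, and put
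\[
w_0=(1-\zeta/\zeta_1)(1-\zeta/\zeta_2)^l .
\]
On $I$ we have $|w_0|\le(1+\zeta/\zeta_1)e^{-l\zeta/\zeta_2}\le1$. Also $w_0(q)=1$, $w_0'(q)=0$, and $w_0$ vanishes at both ends of $I$. Take $w=w_0^m\one_I$ with $m=\lfloor c_1d\rfloor$, where $c_1>0$ is so small that $D=d+2(l+1)m$ satisfies $Dt_a'(q)\le\Omega\Lambda$. Part (A) is immediate.

On $I$, any $\psi\in W$ agrees with an element of $V_D$. So $\psi=A(t_a)+y'B(t_a)$, where $A$ and $B$ are now cosine polynomials of degree less than $D$, and the two terms are respectively odd and even about $x=\frac12$. Consequently
\begin{equation}\label{eq:Q}
Q^2:=\int_I\psi^2\,dt_a\ \ge\ c\int_0^\pi(A^2+B^2).
\end{equation}
The Chebyshev polynomial of degree $j$ is bounded by $(1+2|z|)^j$ for complex $z$. By \eqref{eq:Q}, the entire extension of $\psi|_I$ is therefore bounded by $C^dQ$ on $\{|z|\le2\}$. It vanishes to order $m$ at $a$ and at $1-a$. By the Schwarz lemma, for a small fixed $\varrho>0$ it is bounded by $(2\varrho)^mC^dQ\le2^{-d}Q$ within distance $2\varrho$ of these points. Cauchy's estimates give $|\psi^{(j)}|\le C2^{-d}Q$ within distance $\varrho$ of them.

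On the rest of $I$, all derivatives of $t_a$ are bounded. Hence $Q^2\le C\|\psi\|_2^2+\pi4^{-d}Q^2$, so $Q\le C\|\psi\|_2$. Parseval's identity for $A$ and $B$ and the chain rule now give the first bound in (B). The second follows from $\|g\|_\infty^2\le2\|g\|_2\|g'\|_2$.

In (C), the polynomials $A,B$ belonging to $\psi_d$ are $O(d^{1/2})$ and their derivatives are $O(d^{3/2})$. So, locally uniformly in $z$, the rescaled function differs by $o(1)$ from
\[
\Lambda^{-1/2}\{A+y'(q)B\}\big(t_a(\theta_d)+t_a'(q)z/\Lambda\big).
\]
These trigonometric sums are uniformly bounded on $\R$ and have frequencies in $[-\Omega,\Omega]$. Along a weakly convergent subsequence they converge to the weak limit as tempered distributions, which proves (C).
\end{proof}

For the rest of this appendix we assume only that the density $f$ is $C^1$ on $I'=[a/2,1-a/2]$, with $c\le f\le C$ and $|f'|\le Cd$ there. All estimates are uniform over such densities.

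Call $v\colon(0,1)^n\to\R^n$ \emph{admissible} if it is Lipschitz and $v_i=0$ whenever $x_i\notin I$. Its divergence with respect to the law of the sample is
\[
\delta v=\sum_i\delta_iv_i,\qquad \delta_i=\partial_i+f'(x_i)/f(x_i).
\]
Write $\|\nabla v\|^2=\sum_{i,j}(\partial_jv_i)^2$.

\begin{lemma}\label{lem:div}
Let $v$ be admissible.

\noindent(A) $\E(\delta v)^2\le C\,\E(\|\nabla v\|^2+d^2|v|^2)$.

\noindent(B) If $v\cdot\nabla\T=0$, then for almost every value of $\T$, simultaneously for all $\xi\in C^1[0,1]$,
\[
\E[\xi(\hat q)\,\delta v+\xi'(\hat q)\,v_{i_*}\mid\T]=0 .
\]
\end{lemma}

\begin{proof}
For smooth $v$ and $i\ne j$, two integrations by parts give
\[
\E[\delta_iv_i\,\delta_jv_j]=-\E[v_i\,\delta_j\partial_iv_j]=\E[\partial_jv_i\,\partial_iv_j].
\]
Sum over $i\ne j$, apply Cauchy--Schwarz, and add the diagonal terms. This proves (A) for smooth fields, and mollification extends it to admissible ones.

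For (B), one integration by parts gives $\E[\Psi\,\delta v]=-\E[v\cdot\nabla\Psi]$ for Lipschitz $\Psi$. Take $\Psi=\xi(\hat q)g(\T)$ with $g$ smooth and arbitrary, and note that $v\cdot\nabla\hat q=v_{i_*}$. This proves the identity for each $\xi$. Since $C^1[0,1]$ is separable, it holds for all $\xi$ at once under a regular conditional law.
\end{proof}

Next we describe the well-spread samples. Put $\ell=\gamma^4/d$, so that $n\ell=\gamma^{-4}\log n$. Divide $I'$ into cells of length between $\ell$ and $2\ell$. Let $\A$ be the set of samples for which $|F(\hat q)-p|\le\sqrt\ell$ and $|P_n(E)-P(E)|\le\gamma P(E)$ for every cell $E$. By the Hoeffding and Chernoff bounds, the complement of $\A$ is negligible. Define the $n$-Lipschitz cutoff
\[
\kappa(X)=\big(1-\operatorname{dist}_\infty(X,\A)/\ell\big)_+ .
\]
If $\kappa(X)>0$, then every $C^1$ function $g$ vanishing outside $I$ satisfies
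\begin{equation}\label{eq:riemann}
|(P_n-P)g|\le C\gamma\big(\|g\|_1+\|g'\|_1/d\big).
\end{equation}
To see this, choose $X^0\in\A$ within distance $\ell$ of $X$. If $x_i^0\notin I'$, then $g(x_i)=0$. If $x_i^0$ lies in a cell $E$, then $g(x_i)$ differs from the $P$-average of $g$ on $E$ by at most the integral of $|g'|$ over the $\ell$-neighbourhood of $E$. Summing over the cells bounds the left side of \eqref{eq:riemann} by $\gamma P|g|+C\ell\|g'\|_1$.

Let $\phi$ be the column vector of an $L^2(P)$-orthonormal basis of $W$, and put $M=P_n(\phi\phi^\top)$. Lemma \ref{lem:weight}(B), together with \eqref{eq:riemann} applied to $\psi^2$ and $(\psi')^2$, shows that when $\kappa>0$,
\begin{equation}\label{eq:gram}
|\phi|^2\le Cd,\quad|\phi'|^2\le Cd^3,\quad\tfrac12\,{\rm Id}\le M\le2\,{\rm Id},\quad P_n(\psi')^2\le Cd^2P\psi^2\ \ (\psi\in W).
\end{equation}
The next lemma corrects a given perturbation by least squares so that it preserves $\T$.

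\begin{lemma}\label{lem:field}
Let $u_\theta(x)$ be $C^1$ in $(\theta,x)$ and vanish for $x\notin I$. Suppose that $u$, $u'=\partial_xu$ and $\dot u=\partial_\theta u$ are $O(d)$. Put $v_i^0=w(x_i)u_{\hat q}(x_i)$ and, with everything evaluated at $\theta=\hat q$,
\[
\mathcal R=nd^2|P_n(\phi u)|^2+n|P_n(\phi\dot u)|^2+d^3P_nu^2+d\,P_n(u')^2 .
\]
Then there is an admissible field $v$, bounded by a power of $n$, such that $v\cdot\nabla\T=0$,
\[
\E(\delta v-\delta v^0)^2\le C\,\E[\mathcal R;\A]+o(1),\qquad\text{and}\qquad|v_{i_*}-v^0_{i_*}|\le C\sqrt d\,|P_n(\phi u)|\ \text{ on }\A .
\]
\end{lemma}

\begin{proof}
On $\{\kappa>0\}$ define $\beta(X,\theta)=M^{-1}P_n(\phi u_\theta)$ and $\psi=\phi^\top\beta(X,\hat q)$, and put
\[
r_i=w(x_i)\psi(x_i),\qquad v=\kappa\,(v^0-r).
\]
Set $v=0$ elsewhere. The normal equations $\sum_i\phi(x_i)(u-\psi)(x_i)=0$ say that $\sum_iv_i\tau(x_i)=0$ for all $\tau\in V_d$. Since $V_d$ is closed under differentiation, $v\cdot\nabla\T=0$. By \eqref{eq:gram}, $|\beta|\le2|P_n(\phi u)|$ and $|r_i|\le C\sqrt d\,|\beta|$, which gives the last assertion.

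Differentiating the normal equations, first with $\theta$ fixed and then in $\theta$, gives
\[
nM\,\partial_j\beta=\phi'(x_j)(u-\psi)(x_j)+\phi(x_j)(u'-\psi')(x_j),\qquad M\,\partial_\theta\beta=P_n(\phi\dot u).
\]
Hence, by \eqref{eq:gram},
\[
n\sum_j|\partial_j\beta|^2\le C\{d^3P_nu^2+d\,P_n(u')^2+d^3|\beta|^2\}.
\]
Almost everywhere,
\[
\partial_jr_i=\one(i=j)\,(w\psi)'(x_i)+w(x_i)\phi(x_i)^\top\{\partial_j\beta+\one(j=i_*)\,\partial_\theta\beta\}.
\]
We have $\sum_i(w\psi)'(x_i)^2\le Cnd^2|\beta|^2$, and $\sum_i(\phi(x_i)^\top\alpha)^2\le2n|\alpha|^2$ for every vector $\alpha$. Therefore $\|\nabla r\|^2+d^2|r|^2\le C\mathcal R$ on $\{\kappa>0\}$.

The quantity $\mathcal R$ is bounded by a power of $n$. It follows that $v$ is Lipschitz, and that $v^0-v=(1-\kappa)v^0+\kappa r$ and its derivatives are bounded by a power of $n$. On $\A$ we have $\kappa=1$ and, almost everywhere, $\nabla\kappa=0$. Since the complement of $\A$ is negligible, Lemma \ref{lem:div}(A) applied to $v^0-v$ completes the proof.
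\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We use the Chebyshev kernel with $\epsilon\to0$, so that $\sigma^2=1/\{\pi f(q)n\Lambda\}$. Let $m(\T)$ be the smallest solution of $G_n=p$ in Lemma \ref{lem:lin}, with $b_0=0$ for part (A) and $b_0=b$ for part (B). It exists because $G_n$ is continuous, $G_n(0)=0$ and $G_n(1)=1$. In part (B) it equals $\tilde q$, and Lemma \ref{lem:kernel}(C) gives $\sup_\Theta|b|=o(\sigma)$ and $\sup_\Theta|b'|=o(d\sigma)=o(1)$.

Put $Z=(\hat q-m(\T))/\sigma$. Since $1/n=o(\sigma)$, Lemmas \ref{lem:cond} and \ref{lem:lin} give in both cases
\begin{equation}\label{eq:Z}
Z=\pi\Lambda\sigma\,\Delta(e)+o_P(1).
\end{equation}
We shall construct a field that preserves $\T$, moves $\hat q$ at nearly unit speed, and has divergence close to $-Z/\sigma$.

\medskip\noindent\emph{Choice of the field.} Fix $\eta>0$. Choose a real $\vartheta\in C_c^\infty(1,\infty)$ with $\int\vartheta(\nu)\nu^{-2}d\nu=1$ and $\pi\int_1^\infty(\vartheta(\nu)-1)^2\nu^{-2}d\nu\le\eta^2$. The Schwartz function
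\[
U(z)=\int_1^\infty\vartheta(\nu)\,\nu^{-2}\cos(\nu z)\,d\nu
\]
satisfies $U(0)=1$ and $\|U'+\pi e_*\|_2\le\eta$. Its Fourier transform vanishes on $[-\Omega,\Omega]$ for some $\Omega>1$. Take $w$ from Lemma \ref{lem:weight} for this $\Omega$, and let $v$ be the field of Lemma \ref{lem:field} for
\[
u_\theta(x)=w(x)\,U(\Lambda(x-\theta)).
\]
Here $\|u^{(j)}\|_2\le Cd^{j-1/2}$ and $\|\dot u^{(j)}\|_2\le Cd^{j+1/2}$.

On $\A$, $\hat q$ lies in $\Theta_n=\{\theta:|F(\theta)-p|\le\sqrt\ell\}$. For any $\theta_n\in\Theta_n$ we have $d(\theta_n-q)^2=O(d\ell)\to0$. So by Lemma \ref{lem:weight}(A), boundedly and pointwise in $z$,
\begin{equation}\label{eq:w}
w(\theta_n+z/\Lambda)\to1,\qquad w'(\theta_n+z/\Lambda)/\Lambda\to0 .
\end{equation}

\medskip\noindent\emph{The correction is small.} For any $\psi_n\in W$ with $\|\psi_n\|_2\le1$,
\begin{equation}\label{eq:orth}
\sqrt\Lambda\,P(\psi_nu_{\theta_n})=\int\Lambda^{-1/2}\psi_n(\theta_n+z/\Lambda)\cdot U(z)\,(wf)(\theta_n+z/\Lambda)\,dz\longrightarrow0 .
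\end{equation}
Indeed, the second factor tends to $f(q)U$ in $L^2$. The first is bounded in $L^2$, and its weak limit points are orthogonal to $U$ by Lemma \ref{lem:weight}(C). The same argument applies with $U'$ in place of $U$. Combining these facts with \eqref{eq:riemann} and Lemma \ref{lem:weight}(B), we obtain, uniformly on $\A$,
\[
|P_n(\phi u)|=o(d^{-1/2}),\quad|P_n(\phi\dot u)|=o(d^{1/2}),\quad P_nu^2=O(1/d),\quad P_n(u')^2=O(d).
\]
Thus $\mathcal R=o(nd)+O(d^2)=o(\sigma^{-2})$ on $\A$. Since $v^0_{i_*}=w(\hat q)^2$, Lemma \ref{lem:field} gives
\begin{equation}\label{eq:small}
\sigma^2\,\E(\delta v-\delta v^0)^2\to0,\qquad\E|v_{i_*}-1|\to0 .
\end{equation}

\medskip\noindent\emph{The divergence.} Let $g_\theta=(fwu_\theta)'/f$, so that $Pg_\theta=0$. For $i\ne i_*$ we have $\delta_iv_i^0=g_{\hat q}(x_i)$, and the remaining term is $O(d)$. Hence $\delta v^0=\Delta(g)+O(d)$. By \eqref{eq:w}, Lemma \ref{lem:kernel} and dominated convergence, for any $\theta_n\in\Theta_n$,
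\[
\Lambda^{-1}P(g_{\theta_n}+\pi\Lambda e_{\theta_n})^2\longrightarrow f(q)\,\|U'+\pi e_*\|_2^2\le f(q)\eta^2 .
\]
Put $Y=-\sigma\,\delta v$ and $Z_0=\pi\Lambda\sigma\Delta(e)\one_\A$. Apply Lemma \ref{lem:cond} to $e$ and to $g+\pi\Lambda e$, and use \eqref{eq:small}, $\sigma d\to0$, and $|\delta v^0|\le Cnd$ off $\A$. This yields
\begin{equation}\label{eq:Y}
\E Z_0^2=O(1),\qquad\limsup\E(Y-Z_0)^2\le C_*^2\eta^2,
\end{equation}
with $C_*$ independent of $\eta$.

\medskip\noindent\emph{Stein's equation.} For continuous $h\colon\R\to[0,1]$, the equation $\xi'(z)-z\xi(z)=h(z)-\int h\,d\Phi$ has a $C^1$ solution with $|\xi|\le2$ and $|\xi'|\le2$ \cite[Lemma 2.4]{CGS}, and hence $|z\xi(z)|\le3$. Given $\T$, the centre $m(\T)$ is a constant, so Lemma \ref{lem:div}(B) gives $\E[\xi(Z)Y\mid\T]=\E[\xi'(Z)v_{i_*}\mid\T]$. Therefore, simultaneously for all $h$,
\[
\E[h(Z)\mid\T]-\int h\,d\Phi=\E[\xi'(Z)(1-v_{i_*})+\xi(Z)(Y-Z)\mid\T].
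\]
The supremum of the left side over $h$ is the total variation distance. We also have $|\xi(Z)(Y-Z)|\le\min\{2|Y-Z|,\,3+2|Y|\}$. So the expectation in \eqref{eq:tv} is at most
\[
2\,\E|1-v_{i_*}|+2\,\E|Y-Z_0|+\E\min\{2|Z_0-Z|,\ 3+2|Y|\}.
\]
The first term tends to zero by \eqref{eq:small}. So does the last, because $Z_0-Z\to0$ in probability by \eqref{eq:Z} and $Y$ is bounded in $L^2$ by \eqref{eq:Y}. The limit superior is thus at most $2C_*\eta$. As $\eta$ was arbitrary, (A) and (B) follow.

For (C), condition on $\T$. The event $|\mathsf D(\T)-\hat q|\le z\sigma$ then says that $Z$ lies in a fixed interval of length $2z$. Such an interval has standard normal probability at most $2\Phi(z)-1$, so (C) follows from (A). \qed

\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

\emph{Upper bound.} Take $\Theta=[p/(2L),\,1-(1-p)/(2L)]$. The densities in $\mathcal F(s,L)$ are equicontinuous and lie between $1/L$ and $L$. So Lemma \ref{lem:kernel}(A), (C) and Lemmas \ref{lem:cond} and \ref{lem:lin} hold uniformly over the class. With $\epsilon=\frac12$ and $b_0=b$ they give
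\[
\E|\tilde q-\hat q|\le C\{(nd)^{-1/2}+d^{-s-1}+n^{-1}\},
\]
and the last term is smaller than the first.

\medskip\noindent\emph{Lower bound.} Theorem \ref{thm:main}(C) for the uniform density gives the lower bound $c(nd)^{-1/2}$. It remains to prove the lower bound $cd^{-s-1}$ along sequences with $d^{2s+1}\le n$. For these, $d=o(\sqrt n)$ because $s>\frac12$.

Start from the uniform density, for which $q=p$, and take $U$, $w$ and $u_p$ from Appendix \ref{app:main} with $\eta=1$. Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto $W$. By \eqref{eq:orth}, $\|\Pi u_p\|_2=o(d^{-1/2})$. Put $\bar u=u_p-\Pi u_p$ and $h=w\bar u$. By Lemma \ref{lem:weight},
\[
h(p)\to1,\qquad\|h^{(j)}\|_\infty+\|\bar u^{(j)}\|_\infty\le C_jd^j,\qquad\|\bar u\|_2^2\le C/d,\qquad\|\bar u'\|_2^2\le Cd .
\]
Consider the densities
\[
f_\mu=1-\mu h',\qquad0\le\mu\le\mu_1=c_0d^{-s-1}.
\]
By interpolation, $h'$ has $s$-H\"older norm $O(d^{s+1})$. So these densities lie in $\mathcal F(s,L)$ if $c_0$ is small enough. They tend to $1$ uniformly and satisfy $|f_\mu'|\le Cd$. All estimates below are uniform in $\mu$.

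Under $f_\mu$, apply Lemma \ref{lem:field} to $u=\bar u/f_\mu$, which does not depend on $\theta$. Now $P(\phi u)=\int\phi\bar u=0$ exactly, so
\[
\E_\mu|P_n(\phi u)|^2=n^{-1}P(|\phi|^2u^2)\le C/n .
\]
Hence $\E_\mu\mathcal R\le Cd^2$ and $\E_\mu|\delta v-\delta v^0|\le Cd$. The distribution function of $f_\mu$ is $x-\mu h(x)$, so $\E_\mu|\hat q-p|\le C(n^{-1/2}+\mu_1)=o(1/d)$. Since $v^0_{i_*}=h(\hat q)/f_\mu(\hat q)$ and $\E_\mu|v_{i_*}-v^0_{i_*}|\le C\sqrt{d/n}+o(1)$, it follows that $\E_\mu|v_{i_*}-1|\to0$. Finally,
\[
\delta v^0=\sum_i\frac{h'(x_i)}{f_\mu(x_i)}=-\frac\partial{\partial\mu}\log\prod_if_\mu(x_i).
\]

Suppose that some decoder has $\E_\mu|\mathsf D(\T)-\hat q|\le\mu_1/4$ for all $\mu\in[0,\mu_1]$. Put $\Xi=(\hat q-\mathsf D(\T))/\mu_1$. Then $|\E_\mu\sin\Xi|\le\frac14$ and $\E_\mu\cos\Xi\ge\frac34$. By Lemma \ref{lem:div}(B),
\begin{align*}
\mu_1\frac{\partial}{\partial\mu}\E_\mu\sin\Xi
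&=-\mu_1\E_\mu[\delta v^0\sin\Xi]
=-\mu_1\E_\mu[\delta v\,\sin\Xi]+O(d\mu_1)\\
&=\E_\mu[v_{i_*}\cos\Xi]+o(1)\ \ge\ \tfrac34-o(1).
\end{align*}
So $\E_\mu\sin\Xi$ increases by at least $\frac34-o(1)$ over $[0,\mu_1]$, although it stays in $[-\frac14,\frac14]$. This is impossible for large $n$. The minimax error is therefore at least $\mu_1/4=c_0d^{-s-1}/4$. \qed

\begin{thebibliography}{99}

\bibitem{CCW} A.~Chakravorty, W.~S. Cleveland and P.~J. Wolfe. Distributed estimation through parallel approximants. arXiv:2112.15572, 2021.

\bibitem{Chat} S.~Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143:1--40, 2009.

\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao. \emph{Normal Approximation by Stein's Method}. Springer, 2011.

\bibitem{CV} J.~Cromwell and M.~Venker. A central limit theorem for random variables under a constraint. arXiv:2611.08446, 2026.

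\bibitem{CH} M.~Cs\"org\H{o} and L.~Horv\'ath. On the distance between smoothed empirical and quantile processes. \emph{Ann. Statist.} 23:113--131, 1995.

\bibitem{DT} P.~S. Dey and G.~Terlov. Stein's method for conditional central limit theorem. arXiv:2109.09274, 2021.

\bibitem{Gan} E.~Gan, J.~Ding, K.~S. Tai, V.~Sharan and P.~Bailis. Moment-based quantile sketches for efficient high cardinality aggregation queries. \emph{Proc. VLDB Endow.} 11, 2018. arXiv:1803.01969.

\bibitem{Holst} L.~Holst. Some conditional limit theorems in exponential families. \emph{Ann. Probab.} 9:818--830, 1981.

\bibitem{KV} W.~Kong and G.~Valiant. Spectrum estimation from samples. \emph{Ann. Statist.} 45:2218--2247, 2017.

\bibitem{Musco} C.~Musco, C.~Musco, L.~Rosenblatt and A.~V. Singh. Sharper bounds for Chebyshev moment matching, with applications. arXiv:2408.12385, 2024.

\bibitem{Nad} E.~A. Nadaraya. Some new estimates for distribution functions. \emph{Theory Probab. Appl.} 9:497--500, 1964.

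\bibitem{NP} I.~Nourdin and G.~Peccati. Stein's method on Wiener chaos. \emph{Probab. Theory Related Fields} 145:75--118, 2009.

\bibitem{Ral} S.~S. Ralescu. A Bahadur--Kiefer law for the Nadaraya empiric-quantile processes. \emph{Theory Probab. Appl.} 41:296--306, 1997.

\bibitem{ST} E.~B. Saff and V.~Totik. \emph{Logarithmic Potentials with External Fields}. Springer, 1997.

\bibitem{Steck} G.~P. Steck. Limit theorems for conditional distributions. \emph{Univ. California Publ. Statist.} 2:237--284, 1957.

\bibitem{KPM} A.~Wei{\ss}e, G.~Wellein, A.~Alvermann and H.~Fehske. The kernel polynomial method. \emph{Rev. Modern Phys.} 78:275--306, 2006.

\end{thebibliography}

\end{document}
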